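# Disjunctive Codes with Nested Threshold Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2\le s<t$ be integers. Suppose that a circuit of $t$ elements is examined by $N$ non-adaptive group tests, and that we must decide, without error and without knowing the test matrix, whether more than $s$ elements are defective. D'yachkov, Vorobyev, Polyanskii and Shchukin compared the number of positive responses with a threshold. They obtained the rate $(\log_2t)/N$ of order $1/s^3$ and conjectured that this rule cannot exceed the order $\log s/s^3$. We show that the order $1/(s^2\ln^2s)$ is attained if the positive responses are first counted in short blocks and each count is rounded. More generally, we consider rules built from nested rounded sums and maxima, and codes on which such a rule returns the exact number of defectives up to $s+1$. The optimal rate of these codes, over all depths of nesting, is $\Theta(1/s^2)$. This is also the order of the best known disjunctive $s$-codes with unrestricted decoding. For rules without rounding and of fixed depth $d$, the optimal rate is $s^{-2}(\ln^{(d-1)}s)^{-\Theta_d(1)}$, where $\ln^{(i)}$ is the $i$-fold logarithm. The least depth at which rules without rounding reach the order $1/s^2$ is $(1+o(1))\ln^*s$. All our codes are obtained by random coding.

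## 1. Notations, Definitions and Statement of Problems

Let $2\le s<t$ be integers and $[t]\triangleq\{1,\dots,t\}$. Put
$$\ln^{(0)}s\triangleq s,\qquad \ln^{(i+1)}s\triangleq\max\{1,\ \ln(\ln^{(i)}s)\},$$
and let $\ln^*s$ be the least $i$ with $\ln^{(i)}s=1$. The letter $C$ denotes absolute positive constants, not always the same.

A *code* of length $N$ and size $t$ is a binary $(N\times t)$-matrix. Its rows are *tests*, and its columns $\mathbf x(v)$, $v\in[t]$, are *codewords*. A set $\mathcal S\subset[t]$ of defectives produces the *response* $\mathbf x(\mathcal S)\triangleq\bigvee_{v\in\mathcal S}\mathbf x(v)$. The number of ones in a column $\mathbf y$ is denoted by $|\mathbf y|$, and $\mathbf y$ *covers* $\mathbf x$ if $\mathbf y\vee\mathbf x=\mathbf y$. In a *disjunctive $s$-code* [3, 4], the response of at most $s$ codewords covers no other codeword.

The *threshold disjunctive $s$-codes* of [1] are those for which $|\mathbf x(\mathcal S)|\le T$ holds exactly when $|\mathcal S|\le s$. The decision then takes linear time and makes no reference to the code. It is proved in [1] that the rate $\frac{\log_2e}{4s^3}(1+o(1))$ is achievable, and it is conjectured there that the optimal rate is $O(\log s/s^3)$. Disjunctive $s$-codes, however, achieve the order $1/s^2$. We ask whether a factor $s$ must be lost by every decision rule that only counts positive responses.

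**Definition 1.** The *counting rule of depth $0$* has length $1$ and is given by $F(y)\triangleq y$. A *counting rule of depth $d\ge1$* is specified by positive integers $n,q,w$ and a counting rule $F'$ of depth $d-1$. It cuts the response into $nq$ consecutive blocks $\mathbf y_{ab}$, each of the length of $F'$, and returns
$$F(\mathbf y)\triangleq\max_{a\in[n]}\left\lceil\frac1w\sum_{b\in[q]}F'(\mathbf y_{ab})\right\rceil .\tag{1}$$
We denote the parameters of the successive levels, starting from the outermost, by $(n_i,q_i,w_i)$, $i\in[d]$. The rule is *plain* if there is no rounding, i.e., if all $w_i=1$.

Adding levels with $n=q=w=1$ does not change a rule. Every counting rule is monotone and subadditive:
$$F(\mathbf y\vee\mathbf y')\le F(\mathbf y)+F(\mathbf y').\tag{2}$$

**Definition 2.** A code is a *counting $s$-code* for the rule $F$ if $F(\mathbf x(\mathcal S))=|\mathcal S|$ whenever $|\mathcal S|\le s+1$.

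By (2), it suffices to check that $F\le1$ on single codewords and $F\ge s+1$ on responses of $(s+1)$-sets. For a counting $s$-code, $F(\mathbf x(\mathcal S))\le s$ holds exactly when $|\mathcal S|\le s$.

**Remark 1.** For $d=1$ and $n_1=1$ we have $F(\mathbf y)=\lceil|\mathbf y|/w\rceil$. The counting codes are then the threshold disjunctive codes with $T=sw$ and codeword weights at most $w$, such as those of [1, Section 2]. Counting codes for plain rules of depth $1$ correspond to perfect hash families [6].

**Remark 2.** Any error-free decision between $|\mathcal S|\le s$ and $|\mathcal S|>s$ requires a disjunctive $s$-code [2, Proposition 1]. The known bounds on the rate of these codes have orders $1/s^2$ and $\log s/s^2$, see [2, Section III]. Disjunctive codes of length $O(s^2\log t)$ with nearly linear decoding time are constructed in [5], but the decoder uses the matrix. Attaching to the tests the binary names of the elements also simplifies decoding, but it multiplies the length by $\log t$ (see [5, Section 1]) and so gives rate zero.

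**Remark 3.** Splitting a set into small parts and treating each part by a method of quadratic cost is a standard idea of perfect hashing [7, 8]. A saving comparable to ours is known for testing Hamming distance by parities [11], and trade-offs involving iterated logarithms occur in communication complexity [10]. The idea of spoiling different groups of rows by different codewords, which underlies Section 4, comes from the bound of Blackburn and Wild [9].

Let $t_d(N,s)$ be the maximal size of a counting $s$-code of length at most $N$ for a rule of depth $d$. Define the *rate*
$$R_d(s)\triangleq\varlimsup_{N\to\infty}\frac{\log_2t_d(N,s)}N .$$
Define $R_d^+(s)$ in the same way using only plain rules, and $R_{\rm Cnt}(s)$ using rules of all depths.

In Section 2 we construct codes for a rule of depth two without maxima. Section 3 gives random coding bounds for plain rules of any depth, and Section 4 gives upper bounds. Table 1 summarizes the results. We do not decide the conjecture of [1], which concerns a single threshold, and we have not optimized the constants.

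**Table 1.** Orders of the bounds on the rate as $s\to\infty$. Here $\eta_d\triangleq10^{-2d-3}$.

| Decision rule | Lower bound | Upper bound |
|---|---|---|
| one threshold [1] | $s^{-3}$ | $s^{-3}\ln s$ (conjectured in [1]) |
| counting, depth $2$, no maxima | $s^{-2}/\ln^2s$ | $s^{-2}$ |
| plain counting, fixed depth $d$ | $s^{-2}/\ln^{(d-1)}s$ | $s^{-2}/(\ln^{(d-1)}s)^{\eta_d}$ |
| counting, any depth | $s^{-2}$ | $s^{-2}$ |
| unrestricted (Remark 2) | $s^{-2}$ | $s^{-2}\ln s$ |

## 2. Construction of Counting $s$-Codes of Depth Two

Put $k\triangleq s+1$, $\ell\triangleq\ln k$, and
$$r\triangleq\lceil9\ell\rceil,\qquad w\triangleq r+\lceil2\ell\rceil,\qquad q\triangleq\lceil k/\ell\rceil,\qquad n\triangleq\lceil3k\ln t\rceil .$$
The tests are arranged in $n$ layers. Each layer consists of $q$ blocks, and each block consists of $w$ segments of $4r^2$ tests. Thus a block has $O(\ln^3s)$ tests.

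Let $\mathbf y_B$ be the part of the response in a block $B$. We declare that there are at most $s$ defectives if and only if
$$\sum_B\left\lceil\frac{|\mathbf y_B|}{w}\right\rceil\le sn,\tag{3}$$
where the sum is over all $nq$ blocks. This is the decision $F\le s$ for a counting rule of depth $2$ with $n_1=n_2=1$, $w_1=n$ and $w_2=w$.

**Theorem 1.** *For all $t>s\ge2$, the rule (3) has a counting $s$-code of size $t$ and length*
$$N\le C\,s^2\ln^2s\,\ln t .$$

**Proof.** The length is $N=4r^2wqn$, which satisfies the stated bound. Choose the codewords independently as follows. In each layer a codeword picks one block, and it has a single $1$ in each segment of that block. All choices are uniform and independent. Every codeword contributes exactly $n$ to the left-hand side of (3), so $F=1$ on it.

Fix $k$ codewords and a layer. Let $k_B$ of them pick the block $B$, and let
$$Z_B\triangleq k_B-\lceil|\mathbf y_B|/w\rceil,\qquad 0\le Z_B\le k_B .$$
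Given the numbers $k_B$, the variables $Z_B$ are independent.

Suppose that $k_B\le r$, and insert the ones of the $k_B$ codewords one at a time. Let $Y$ be the number of ones that fall on an occupied test. Then $Z_B\ge1$ implies $Y\ge w$. In a given segment, the $i$-th codeword hits an occupied test with conditional probability at most $(i-1)/(4r^2)$. These bounds sum to at most $w/8$. Hence $\mathsf E\,8^Y\le e^{7w/8}$ and
$$\Pr\{Z_B\ge1\mid k_B\}\le(e^{7/8}/8)^w<e^{-w}.$$
Therefore $\mathsf E[e^{Z_B}\mid k_B]\le1+e^{r-w}\le1+k^{-2}$. If $k_B>r$, then $e^{Z_B}\le e^{2k_B-r}$. In both cases
$$\mathsf E[e^{Z_B}\mid k_B]\le1+k^{-2}+e^{2k_B-r}.\tag{4}$$

For a set $A$ of blocks in the layer, $\sum_{B\in A}k_B$ is binomial with mean $k|A|/q\le\ell|A|$. So $\mathsf E\exp(2\sum_{B\in A}k_B)\le e^{7\ell|A|}$. Multiplying (4) over the blocks of the layer and expanding the product, we get
$$\mathsf E\exp\Big(\sum_BZ_B\Big)\le(1+k^{-2}+e^{7\ell-r})^q\le(1+2k^{-2})^k\le e^{2/3}.$$

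The layers are independent. By Markov's inequality, the sum of $Z_B$ over all layers reaches $n$ with probability at most $e^{-n/3}\le t^{-k}$. If this sum is less than $n$, the left-hand side of (3) exceeds $kn-n=sn$. Since $\binom tkt^{-k}<1$, some code has this property for all $k$-sets. $\square$

## 3. Random Coding Bounds

Call a triple $(k,d,\gamma)$, $k\ge3$, *achievable* if for every $L\ge1$ there are

- a plain rule $F$ of depth $d$ and length at most $\gamma k(L+\ln^2k)$, and
- a random column $\mathbf x$ with $F(\mathbf x)\le1$,

such that independent copies of $\mathbf x$ satisfy
$$\Pr\{F(\mathbf x_1\vee\dots\vee\mathbf x_k)<k\}\le e^{-L}.\tag{5}$$
By (2), the bound (5) then also holds with any $k'<k$ in place of $k$.

The triple $(k,1,2k)$ is achievable. Indeed, take the maximum of the weights of $\lceil L\rceil$ layers of $2k^2$ tests, and let $\mathbf x$ have one uniformly placed $1$ in each layer. A layer has weight less than $k$ with probability at most $1/4<e^{-1}$, independently of the other layers.

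Fix an absolute constant $k_*\ge 3$ such that, for all $k\ge k_*$,
$$19\ln^4k\le\sqrt k,\qquad \ln^2(19\ln^4k)\le\ln k .$$

**Lemma 1.** *Let $k\ge k_*$, $\ell\triangleq\ln k$, $1/\ell\le\delta\le1$ and $r\triangleq\lceil18\ell/\delta^3\rceil$. If $(r,d,\gamma)$ is achievable, then so is $(k,d+1,e^{5\delta}\gamma)$.*

**Proof.** Note that $r\le19\ell^4\le\sqrt k\le\delta k$ and $\ln^2r\le\ell$. Let $F'$ and $\mathbf x'$ be given by the assumption for $L_1\triangleq\ell/\delta+2\ell$. Define $F$ by (1) with
$$w=1,\qquad q=\lceil(1+\delta)k/r\rceil,\qquad n=\lceil L\delta/\ell\rceil .$$
Independently in each of the $n$ layers, the column $\mathbf x$ picks one of the $q$ blocks uniformly. It carries a copy of $\mathbf x'$ in that block and is zero in the others. Then $F(\mathbf x)\le1$.

Take $k$ independent columns. The number of them that pick a given block has mean at most $r/(1+\delta)$. By the Chernoff bound, it exceeds $r$ with probability at most
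$$e^{-\delta^2r/6}\le e^{-3\ell/\delta}\le e^{-L_1}.$$
If it does not exceed $r$, then $F'$ returns it with conditional probability at least $1-e^{-L_1}$. So the sum in a layer is less than $k$ with probability at most $2qe^{-L_1}\le e^{-\ell/\delta}$. The layers are independent, and (5) follows.

The length of $F$ is at most
$$n\cdot qr\cdot\gamma\,(L_1+\ln^2r)\le n\cdot(1+2\delta)k\cdot\gamma\,(1+3\delta)\frac\ell\delta\le e^{5\delta}\gamma k(L+\ell^2),$$
because $n\ell/\delta\le L+\ell/\delta\le L+\ell^2$. $\square$

**Theorem 2.** *For all $t>s\ge2$ and $d\ge1$, there is a counting $s$-code of size $t$ for a plain rule of depth $d$ whose length is*
$$N\le C\,s^2\,\ln^{(d-1)}s\,\ln t .\tag{6}$$
*The constant $C$ does not depend on $d$. In particular, depth $\ln^*s+1$ gives $N\le Cs^2\ln t$.*

**Proof.** Put $k_0\triangleq s+1$. As long as $k_i\ge k_*$ and $i<d-1$, define
$$k_{i+1}\triangleq\left\lceil\frac{18\ln k_i}{\delta_i^3}\right\rceil,\qquad
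\delta_i\triangleq\begin{cases}1/\ln k_i,& i<d-2,\\ 1,& i=d-2.\end{cases}$$
Let $k_I$ be the last term. Since $\ln k_{i+1}\le\frac12\ln k_i$, we have $\sum_i\delta_i\le3$.

The inequality $k_{i+1}\le19\ln^4k_i$ gives, by induction, $\ln k_i\le20\ln^{(i+1)}s$. Hence, if $I=d-1\ge1$, then $k_I\le19\ln k_{d-2}\le380\ln^{(d-1)}s$. In the remaining cases either $k_I<k_*$, or $d=1$ and $k_I=s+1$. Thus $k_I\le C\ln^{(d-1)}s$ always holds.

Start from the triple $(k_I,1,2k_I)$, apply Lemma 1 $I$ times, and add trivial levels if necessary. This shows that $(s+1,d,\gamma)$ is achievable with $\gamma=2e^{15}k_I$.

Take $L=(s+1)\ln t$ and choose $t$ independent codewords. The expected number of $(s+1)$-sets with $F<s+1$ is at most $\binom t{s+1}t^{-(s+1)}<1$, so a counting $s$-code exists. Its length is at most $2\gamma(s+1)^2\ln t$. $\square$

In this construction only the outermost parameter $n_1$ depends on $t$. The decision applies the same check to each of the $n_1$ layers and takes $O(N)$ additions and comparisons in total.

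## 4. Upper Bounds

We need two elementary lemmas. The first is a variant of the counting argument for list-decoding disjunctive codes [4]. The second uses the idea of the proof of [2, Theorem 4].

**Lemma 2.** *Let $I_1,\dots,I_g$ be sets of at most $b$ tests in a code of size $t$, and let $\binom tj>g2^b$. Then there is a set $\mathcal S$ of at most $j+g$ codewords such that, on each $I_a$, some member of $\mathcal S$ is covered by the response of the other members.*

**Proof.** For each $a$, at most $2^b$ of the $j$-sets have a response on $I_a$ that is shared by no other $j$-set. So there is a $j$-set $\mathcal B$ which, for every $a$, has the same response on $I_a$ as some $j$-set $\mathcal B_a\ne\mathcal B$. Add to $\mathcal B$ one element of each $\mathcal B_a\setminus\mathcal B$. $\square$

**Lemma 3.** *If $\mathbf x_1,\dots,\mathbf x_r$, $r\ge2$, are independent identically distributed columns of length $b$, then $\mathbf x_1\vee\dots\vee\mathbf x_{r-1}$ covers $\mathbf x_r$ with probability at least $2^{-b/(r-1)}$.*

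**Proof.** Let $P(\mathbf y)$ be the probability that the disjunctive sum equals $\mathbf y$, and let $p(\mathbf y)$ be the probability that $\mathbf y$ covers $\mathbf x_r$. Then $P(\mathbf y)\le p(\mathbf y)^{r-1}$. By convexity,
$$\sum_{\mathbf y}P(\mathbf y)p(\mathbf y)\ge\sum_{\mathbf y}P(\mathbf y)^{1+1/(r-1)}\ge2^{-b/(r-1)}.\qquad\square$$

From now on we view a rule as a tree. Its leaves are the tests, and each internal node takes the maximum or the rounded sum of the values of its children.

**Theorem 3.** *For every $s\ge2$,*
$$R_{\rm Cnt}(s)\le\frac1{\lfloor(s+1)^2/4\rfloor}.$$
*Consequently, by Theorem 2, $R_{\rm Cnt}(s)=\Theta(1/s^2)$.*

**Proof.** Fix an integer $K\ge2$ and consider a counting $s$-code of length $N\ge K$ and size $t$. Let $M_i$ be the number of nodes at distance $i$ from the root, and take the least $i$ with $M_i\ge K$. Divide the children of each node at distance $i-1$ into *bunches* of size $\lceil M_i/K\rceil$, allowing one smaller bunch per parent. There are at most $M_{i-1}+K\le2K$ bunches, and each has at most $2N/K$ tests below it.

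For a bunch $P$, let $F_P\in\{0,\dots,N\}$ be the maximum or the unrounded sum of the values of its members, according to the operation of their parent. Each $F_P$ satisfies (2). Moreover, $F=G((F_P)_P)$, where $G$ is monotone and subadditive on nonnegative integer vectors. There is a subcode of size $t'\ge t/(N+1)^{2K}$ on which the vector $(F_P(\mathbf x(v)))_P$ takes a constant value $\mathbf a=(a_P)_P$. We have $G(\mathbf a)=1$.

Put $j\triangleq\lfloor(s+1)/2\rfloor$ and $g\triangleq s+1-j$. Distribute the bunches among $g$ groups, always adding the next bunch to a group with the fewest tests. Each group then has at most $b\triangleq N/g+2N/K$ tests.

Suppose that $t'>s$ and $\binom{t'}j>g2^b$. Apply Lemma 2 to the subcode and enlarge the resulting set $\mathcal S$, within the subcode, to size $s+1$. On each bunch, the response of $\mathcal S$ equals that of some $s$ of its members. Hence $F_P(\mathbf x(\mathcal S))\le sa_P$ for all $P$, and
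$$F(\mathbf x(\mathcal S))\le G(s\mathbf a)\le s,$$
a contradiction. Therefore
$$j\log_2t\le N/g+2N/K+O_{s,K}(\ln N),$$
uniformly in the rule. Let $N\to\infty$ and then $K\to\infty$. $\square$

The next theorem shows that, for plain rules, the iterated logarithm in (6) is the correct one up to a power depending on $d$.

**Theorem 4.** *Let $\rho\triangleq(\ln^{(d-1)}s)^{\eta_d}$, where $\eta_d=10^{-2d-3}$. If $\rho\ge d$, then*
$$R_d^+(s)\le\frac C{\rho\,s^2}.$$

**Proof.** By Theorem 3, we may assume that $\rho$ exceeds a large absolute constant. It suffices to show that every counting $s$-code for a plain rule of depth $d$ satisfies
$$\ln t\le\frac{CN}{\rho s^2}+O_{s,d}(\ln N).\tag{7}$$

*Step 1. Structure of the code.* Call the summation nodes *counters*, their children *cells*, and the counters of level $1$ *layers*. A counter of level $i$ has $q_i$ cells. A cell of level $i<d$ is the maximum of $n_{i+1}$ counters, and a cell of level $d$ is a test.

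Since $F=1$ on a codeword, it is nonzero below at most one cell of any counter. After adding ones, which preserves Definition 2, we may assume that every codeword *visits* all layers, exactly one cell of each visited counter, and all counters of each visited cell. Its ones are the visited tests.

Say that a node *fails* on a list of codewords if its value on their response is less than the number of entries that visit it. Repeated entries are counted with multiplicity. The following properties hold.

- (a) By (2), a node that fails on a list also fails on every larger list.
- (b) A node fails if one of its visitors is covered, on the tests below the node, by the other entries.
- (c) A counter fails if one of its cells fails, and a cell of level less than $d$ fails if all its counters fail. Hence a node visited by $v$ fails if all the counters, or all the cells, of one fixed level that $v$ visits in its subtree fail.
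- (d) No set of at most $s+1$ codewords makes all layers fail.

We may also assume that $n_1\ge s^2$. To see this, take the least $i$ with $n_1\cdots n_i\ge s^2$. A codeword visits fewer than $s^2$ counters of each level less than $i$. So at least $t/N^{ds^2}$ codewords visit the same cells at all these levels. On this subcode, $F$ is the maximum of the $n_1\cdots n_i$ visited counters of level $i$. This is a plain rule of length at most $N$, which we pad to depth $d$ by trivial innermost levels. If no such $i$ exists, the same count gives $t\le N^{ds^2}$, and (7) holds. Finally, we may assume that $t\ge s^2$.

*Step 2. Choice of a scale.* Let $N_i$ be the number of tests below a counter of level $i$, and put
$$\lambda_i\triangleq\frac s{q_1\cdots q_{i-1}}\quad(i\le d+1),\qquad W_i\triangleq\frac{N_i}{\lambda_i}\quad(i\le d).$$
Since $F\le q_1\cdots q_d$ and $F$ attains the value $s+1$, we have $\lambda_{d+1}<1$. Also,
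$$W_1=\frac N{n_1s},\qquad W_i=n_{i+1}W_{i+1},\qquad W_d=\frac1{\lambda_{d+1}}>1 .$$
Thus a visitor of a counter of level $i$ visits $W_i/W_l$ counters of level $l\ge i$ in its subtree, and has fewer than $W_i$ ones there.

Write $\ell_i\triangleq\ln^{(i)}s$ and $\eta\triangleq10^{-d}/20$. Let $h\le d$ be the largest index with $\lambda_h\ge\ell_{h-1}^{\,\eta}$; the index $1$ has this property. Put
$$u\triangleq\ell_h^{\,\eta}\ \text{ if }h<d,\qquad u\triangleq\ell_{d-1}^{\,\eta^2}\ \text{ if }h=d .$$
Then $u\ge\rho^2$. The $d+1$ intervals $(m,m^{10})$ with $m=u,u^{10},\dots,u^{10^d}$ are disjoint. Choose $m$ so that its interval contains none of the numbers $W_i/\ln\lambda_i$, $i\le h$. Every level $i\le h$ is then
$$\textit{thin}\ \ (W_i\le m\ln\lambda_i)\qquad\text{or}\qquad\textit{thick}\ \ (W_i\ge m^{10}\ln\lambda_i).$$

The number $m$ is large, and we claim that
$$m\ge\rho^2\ge d,\qquad\lambda_{h+1}\le m,\qquad\lambda_h\ge m^{20},\qquad \ln\lambda_h\ge m^{10}\ \text{ if }h<d.\tag{8}$$
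The second inequality follows from the maximality of $h$ or from $\lambda_{d+1}<1$. For the last two, note that $m^{20}\le u^{1/\eta}$. If $h=d$, then $u^{1/\eta}\le\lambda_d$. If $h<d$, then $u^{1/\eta}=\ell_h\ge2^{1/\eta}$, and so $\ln\lambda_h\ge\eta\ell_h\ge\sqrt{\ell_h}\ge m^{10}$.

The *label* of a visitor at a node is the set of cells of level $h$ that it visits in the subtree of that node. We shall use the following estimate.

- (e) Consider a counter of level $i\le h$ such that the levels $i,\dots,h$ are thick, or a cell of level $i\le h$ such that the levels $i+1,\dots,h$ are thick. At this node there are at most $\exp(W_im^{-8})$ labels, and the cells of each label contain at most $mW_i$ tests in total.

Indeed, a thick level $l$ satisfies
$$\ln q_l\le\ln N_l=\ln\lambda_l+\ln W_l\le W_lm^{-9}.$$
A label is determined by the choice of a cell in each visited counter. So the logarithm of the number of labels is at most $\sum_l(W_i/W_l)\ln q_l\le dW_im^{-9}\le W_im^{-8}$. A label consists of $W_i/W_h$ cells, each containing $N_h/q_h=W_h\lambda_{h+1}\le mW_h$ tests.

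*Step 3. The case in which all levels $i\le h$ are thick.* Put $g\triangleq\lceil m^2\rceil$ and $G\triangleq\lfloor s/(2g)\rfloor$, so that $Gg\ge s/4$. Divide the layers into $Gg$ *bundles* of at most $5n_1/s$ layers, and combine the bundles into $G$ groups of $g$ bundles.

Fix a group. By (e), there is a subcode of size
$$t'\ge t\exp(-5gm^{-8}N/s^2)$$
whose codewords have a common label at every layer of the group. In each bundle, the cells of these labels contain at most $b\triangleq5mN/s^2$ tests.

If $\binom{t'}g>g2^b$, then Lemma 2, together with (b) and (c), gives at most $2g$ codewords on which all layers of the group fail. If this happened for every group, the union of these sets would have size at most $2gG\le s$, contrary to (a) and (d). So $\binom{t'}g\le g2^b$ for some group, and
$$\ln t\le\Big(5gm^{-8}+\frac{5m}g\Big)\frac N{s^2}+\ln(2s)\le\frac{6N}{ms^2}+\ln(2s).$$
This proves (7) in the present case.

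*Step 4. Failure of counters at a thin level.* Now let $i\le h$ be the largest thin level, and write $\lambda\triangleq\lambda_i\ge\lambda_h$. Put $r\triangleq2$ if $h=d$, and $r\triangleq\lceil8m^2\rceil+1$ if $h<d$. We claim that for any cell of level $i$ that has visitors,
$$\Pr\{\text{the cell fails on $r$ independent uniform visitors}\}\ge\lambda^{-1/4}.\tag{9}$$

By (e) and thinness, the cell has at most $\lambda^{m^{-7}}$ labels. By convexity, the $r$ visitors have a common label with probability at least $\lambda^{-(r-1)m^{-7}}\ge\lambda^{-1/8}$. If $h=d$, they then coincide on all tests below the cell, and the cell fails. If $h<d$, then, given their common label, they are independent and identically distributed. Below the cell they are supported on at most $m^2\ln\lambda$ tests. By Lemma 3 and (b), the cell fails with conditional probability at least $\lambda^{-1/8}$. This proves (9).

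Let $\mathcal B$ be a list of $j\triangleq\lfloor s/2\rfloor$ independent uniform codewords. For a counter of level $i$, let $\mu$ be $s/4$ times the fraction of codewords that visit it. Call the counter *crowded* if $\mu\ge\lambda/m$. We claim that
$$\Pr\{\text{a given crowded counter does not fail on }\mathcal B\}\le2/m.\tag{10}$$

First take a list whose length is Poisson with mean $s/4$. Its entries that visit the different cells of the counter form independent Poisson samples. Split a sample of mean $\mu_c>0$ at random into $\lceil\mu_c\rceil$ independent Poisson samples of equal mean. We obtain $Q$ independent samples, each consisting of uniform visitors of one cell. Their means $\theta_1,\dots,\theta_Q$ are at most $1$ and sum to $\mu$. Since $q_i\le N_i\le m\lambda\ln\lambda$,
$$Q\le q_i+\mu\le2m^2\mu\ln\lambda .$$

By (9), a sample of mean $\theta$ has exactly $r$ entries and makes its cell fail with probability at least $\lambda^{-1/4}\theta^r/(e\,r!)$. By convexity, the sum of these probabilities is at least
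$$\frac{\lambda^{-1/4}\mu}{e\,r!}\Big(\frac\mu Q\Big)^{r-1}\ge\frac{\lambda^{3/4}}{e\,m\,r!\,(2m^2\ln\lambda)^{r-1}}\ge\sqrt\lambda .$$
The last inequality follows from (8). If $h=d$, the denominator is $4em^3\ln\lambda\le4e\lambda^{3/20}\ln\lambda$. If $h<d$, then $m\le(\ln\lambda)^{1/10}$, and the logarithm of the denominator is $O((\ln\lambda)^{1/5}\ln\ln\lambda)$.

So the counter fails on the Poisson list except with probability at most $e^{-\sqrt\lambda}\le1/m$. The Poisson length exceeds $j$ with probability at most $(e/4)^{s/4}\le1/m$. Taking both lists as initial parts of one random sequence and using (a), we obtain (10).

*Step 5. Completion of the thin case.* Define a binary column $\mathbf z(\mathcal B)$ of length $N$ separately on the tests below each counter of level $i$:

- for a crowded counter that fails on $\mathcal B$, it is zero;
- for a crowded counter that does not fail, it is the complement of the response of $\mathcal B$;
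- for a counter that is not crowded, it is the response of $\mathcal B$.

Suppose that $\mathbf z(\mathcal B)$ and $\mathbf z(\mathcal B')$ agree below a counter of level $i$, and that $v\in\mathcal B'\setminus\mathcal B$ visits this counter. Then the counter fails on $\mathcal B\cup\{v\}$. Indeed, if the counter is crowded and the common value is zero, then either it already fails on $\mathcal B$ or all its tests are positive. In every other case the responses of $\mathcal B$ and $\mathcal B'$ agree below it. So (a) or (b) applies.

By (10), a crowded counter contributes at most $2N_i/m$ to the expected weight of $\mathbf z(\mathcal B)$. Any other counter has on average at most $2\mu<2\lambda/m$ visitors in $\mathcal B$, each with fewer than $W_i$ ones below it. It too contributes at most $2N_i/m$. Thus $\mathsf E|\mathbf z(\mathcal B)|\le2N/m$.

The entries of $\mathcal B$ are distinct with probability at least $7/8$, since $t\ge s^2$. By Markov's inequality, at least half of all $j$-sets $\mathcal B$ satisfy $|\mathbf z(\mathcal B)|\le5N/m$. Call these sets *good*.

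Given a good $\mathcal B$, define the *cost* of a layer as the weight of $\mathbf z(\mathcal B)$ on it plus $1/m$ times its number of tests. The total cost is at most $6N/m$, and each layer costs at most $2N/n_1\le N/(ms)$. Cut the sequence of layers into intervals, closing an interval as soon as its cost reaches $12N/(ms)$. This gives at most $\lceil s/2\rceil$ intervals, each of cost at most
$$K\triangleq\frac{13N}{ms}.$$

Each such interval has at most $mK$ tests, and $\mathbf z(\mathcal B)$ has at most $K$ ones on it. There are at most $m^K(1+1/m)^{mK}\le(em)^K$ patterns of this kind on a given interval. So at most $N^2(em)^K$ pairs (interval, pattern) arise from good sets.

Suppose that $\binom tj>2N^2(em)^K$. A pair that is realized by only one $j$-set excludes at most one good set. Hence there is a good $\mathcal B$ such that, on each of its intervals $I$, $\mathbf z(\mathcal B)$ agrees with $\mathbf z(\mathcal B_I)$ for some $j$-set $\mathcal B_I\ne\mathcal B$. Choose $v_I\in\mathcal B_I\setminus\mathcal B$.

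Every counter of level $i$ in $I$ that $v_I$ visits fails on $\mathcal B\cup\{v_I\}$. By (c), so does every layer of $I$. Adding all the $v_I$ to $\mathcal B$ gives at most $s$ codewords on which all layers fail, contrary to (d).

Therefore $\binom tj\le2N^2(em)^K$. Since $j\ge s/3$,
$$\ln t\le\frac{39\ln(em)}m\cdot\frac N{s^2}+O_s(\ln N).$$
As $m\ge\rho^2$, this proves (7). $\square$

**Corollary.** *For every fixed $d\ge1$,*
$$R_d^+(s)=s^{-2}(\ln^{(d-1)}s)^{-\Theta_d(1)},\qquad s\to\infty .$$
*For every sufficiently small fixed $c>0$, the least $d$ with $R_d^+(s)\ge c/s^2$ is $(1+o(1))\ln^*s$.*

**Proof.** The first statement follows from Theorems 2 and 4. By Theorem 2, depth $\ln^*s+1$ suffices for the second. Now fix $0<\varepsilon<1$ and put $d=\lfloor(1-\varepsilon)\ln^*s\rfloor$. Then $\ln^{(d-1)}s$ is at least an exponential tower of height $\varepsilon\ln^*s-O(1)$. So $\rho\ge\ln^*s\ge d$ for large $s$, and Theorem 4 gives $R_d^+(s)=o(s^{-2})$. It remains to note that $R_d^+(s)$ is nondecreasing in $d$. $\square$

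**Remark 4.** Theorem 4 also applies to rules with rounding when the code has the Kautz–Singleton structure [3] at every level. By this we mean that the cells of each counter of level $i$ form $w_i$ equal segments, and that a codeword is nonzero below at most one cell of each segment. Replacing each rounded sum by the maximum of its segment sums can only increase $F$, and it keeps $F=1$ on single codewords. The code is therefore a counting code for a plain rule of the same depth. The codes of Theorem 1 have this structure, so for such codes of depth two a loss of some power of $\ln s$ is unavoidable.

We have not proved a bound of this kind for arbitrary codes and rules with rounding. The results above suggest the following.

**Hypothesis.** *For every fixed $d$, $R_d(s)=o(1/s^2)$ as $s\to\infty$.*

## References

[1] A.G. D'yachkov, I.V. Vorobyev, N.A. Polyanskii, V.Yu. Shchukin, Threshold disjunctive codes, arXiv:1601.06709, 2016.

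[2] A.G. D'yachkov, N.A. Polyanskii, V.Yu. Shchukin, I.V. Vorobyev, Hypothesis test for upper bound on the size of random defective set, arXiv:1701.06201, 2017.

[3] W.H. Kautz, R.C. Singleton, Nonrandom binary superimposed codes, *IEEE Trans. Inform. Theory* 10 (1964), 363–377.

[4] A.G. D'yachkov, V.V. Rykov, A survey of superimposed code theory, *Problems of Control and Information Theory* 12 (1983), 229–242.

[5] M. Cheraghchi, V. Nakos, Combinatorial group testing and sparse recovery schemes with near-optimal decoding time, arXiv:2006.08420, 2020.

[6] M.L. Fredman, J. Komlós, On the size of separating systems and families of perfect hash functions, *SIAM J. Algebraic Discrete Methods* 5 (1984), 61–68.

[7] M.L. Fredman, J. Komlós, E. Szemerédi, Storing a sparse table with $O(1)$ worst case access time, *J. ACM* 31 (1984), 538–544.

[8] M. Naor, L.J. Schulman, A. Srinivasan, Splitters and near-optimal derandomization, *Proc. 36th FOCS*, 1995.

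[9] S.R. Blackburn, P.R. Wild, Optimal linear perfect hash families, *J. Combin. Theory Ser. A* 83 (1998), 233–250.

[10] M. Sağlam, G. Tardos, On the communication complexity of sparse set disjointness and exists-equal problems, *Proc. 54th FOCS*, 2013.

[11] W. Huang, Y. Shi, S. Zhang, Y. Zhu, The communication complexity of the Hamming distance problem, arXiv:quant-ph/0509181, 2005.
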